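# The exact complexity of the projected gradient method for quasiconvex problems with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected gradient method with Armijo search for multiobjective problems whose components are quasiconvex and have Lipschitz gradients on the whole space. Assuming that some feasible point dominates all the iterates, we show that a search direction of norm less than $\varepsilon$ is found within $O(\varepsilon^{-7/5})$ iterations, uniformly in the dimension and in the number of objectives. We then construct unconstrained pseudoconvex problems that attain this bound. Their dimension and number of objectives grow as $\varepsilon$ decreases, and we show that the growth of the number of objectives is unavoidable.

**Keywords:** Armijo search; Lower complexity bounds; Multiobjective optimization; Projected gradient method; Quasiconvex functions.

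**Mathematics Subject Classification:** 90C29, 90C26, 90C60.

## 1 Introduction

A descent method for multiobjective optimization decreases all the objectives at each iteration. The basic example is the steepest descent method of Fliege and Svaiter [1], extended to constrained problems in [2]. Its search direction $v^k$ vanishes exactly at stationary points, so a natural measure of its cost is the number of iterations needed to obtain $\|v^k\|<\varepsilon$.

Bello Cruz, Lucambio Pérez and Melo [3] proved that, for quasiconvex objectives, the iterates converge to a stationary point whenever some feasible point dominates all of them. Related theorems are known on Riemannian manifolds and for inexact directions, see [4, 5, 6]. These convergence theorems give no rate.

For general objectives with Lipschitz gradients, the steepest descent method needs $O(\varepsilon^{-2})$ iterations [7], and this exponent is sharp already for one objective [8]. For convex objectives, the recent analysis of a proximal gradient method in [9] gives a bound which, in our scale, is $O(\varepsilon^{-1})$. Both exponents are those of the scalar gradient method. We have not found in the literature a bound better than $O(\varepsilon^{-2})$ for the method of [3] on quasiconvex problems.

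In this paper we determine the best rate that can be added to the theorem of [3] when the gradients are Lipschitz and neither the dimension nor the number $m$ of objectives is restricted. The worst-case number of iterations is of exact order
$$\varepsilon^{-7/5}.$$
The upper bound holds on every closed convex feasible set. The lower bound holds without constraints, for pseudoconvex objectives, and for every choice of the parameters of the algorithm. An auxiliary estimate of order $m\,\varepsilon^{-4/3}$ shows that the exponent $7/5$ cannot occur with a bounded number of objectives. Thus, unlike in the two cases above, adding objectives changes the complexity exponent.

The following example indicates where the exponent comes from. For small $\eta>0$, the pseudoconvex function $-\eta^2x_1/x_2$ has uniformly bounded Hessian on $\{x_2\ge\max(\eta,|x_1|)\}$. The point $(\eta^2,\eta)$ is at distance $h=\eta^2$ from the level line through $(0,1)$, yet its value is lower by $h^{3/2}$. Lemma 1 below shows that this power of $h$ is extremal. Our example arranges for a different objective to behave in this way at each iteration.

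Several ideas come from earlier work. The quasi-Fejér estimate is that of [3]. Measuring progress by the distance to a supporting hyperplane of a sublevel set goes back to Nesterov [10], see also [11]. Counterexamples built from prescribed convex sublevel sets appear in [12], and a slowly shrinking curve that keeps turning into new orthogonal directions appears in [13].

Section 2 collects definitions and Section 3 recalls the algorithm. The upper bounds are proved in Section 4 and the lower bound in Section 5.

## 2 Basic definitions and preliminary material

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. We consider the minimization of $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ over $C$ with respect to the componentwise order $\preceq$. We write $s_+=\max\{s,0\}$.

A function $g$ is quasiconvex if its sublevel sets are convex. If $g$ is also differentiable, then
$$g(y)\le g(x)\ \Longrightarrow\ \langle\nabla g(x),y-x\rangle\le0. \tag{1}$$
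A differentiable function $g$ is pseudoconvex if $\langle\nabla g(x),y-x\rangle\ge0$ implies $g(y)\ge g(x)$. Such functions are quasiconvex. For these facts, see [14].

We call $g$ *$L$-smooth* if $\nabla g$ is $L$-Lipschitz on the whole space. In that case $g-\frac L2\|\cdot\|^2$ is concave, and
$$g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{2}$$

## 3 Projected gradient algorithm

Fix $\beta>0$ and $\sigma\in(0,1)$. The method studied in [3] is the following.

**Initialization:** Choose $x^0\in C$.

**Iterative step:** Compute
$$v^k=\arg\min_{v\in C-x^k}\Big\{\tfrac12\|v\|^2+\beta\max_{1\le i\le m}\langle\nabla f_i(x^k),v\rangle\Big\}. \tag{3}$$
Let $\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that
$$f_i(x^k+\gamma v^k)\le f_i(x^k)+\sigma\gamma\langle\nabla f_i(x^k),v^k\rangle,\qquad i=1,\dots,m, \tag{4}$$
and set $x^{k+1}=x^k+\gamma_kv^k$.

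If $v^k=0$, the sequence is constant from then on. By the optimality condition for (3), there are weights $\lambda_i^k\ge0$ with sum one, supported on the indices that attain the maximum at $v^k$, such that
$$\Big\langle v^k+\beta\sum_i\lambda_i^k\nabla f_i(x^k),\,x-x^k-v^k\Big\rangle\ge0\qquad\text{for all }x\in C. \tag{5}$$

## 4 Complexity analysis

In this section every $f_i$ is quasiconvex and $L$-smooth on $\mathbb R^n$. As in [3], let
$$T=\{x\in C: f(x)\preceq f(x^k)\text{ for all }k\}.$$
For $z\in T$, define $R=R(z)$ by
$$R^2=\|x^0-z\|^2+\frac{2\beta}{\sigma}\min_i\big(f_i(x^0)-f_i(z)\big).$$
Put $\bar\gamma=\min\{1,(1-\sigma)/(\beta L)\}$. We begin with standard estimates. Item (iii) follows the proof of [3, Lemma 2], arranged so that the error term does not grow with $m$.

**Proposition 1.** *For all $i$ and $k$:*

*(i) $\langle\nabla f_i(x^k),v^k\rangle\le-\|v^k\|^2/\beta$, and hence $\|\nabla f_i(x^k)\|\ge\|v^k\|/\beta$.*

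*(ii) $\gamma_k\ge\bar\gamma$ and $f_i(x^k)-f_i(x^{k+1})\ge\sigma\bar\gamma\|v^k\|^2/\beta$. If $\beta L\le2(1-\sigma)$, then $\gamma_k=1$.*

*(iii) If $z\in T$, then $\|x^k-z\|\le R$ and, for every $l$,*
$$\sum_{k<l}\sum_i\lambda_i^k\langle\nabla f_i(x^k),x^k-z\rangle\le\frac{R^2}{2\beta\bar\gamma},\qquad \sum_{k<l}\sum_i\lambda_i^k\langle\nabla f_i(x^k),x^k-x^l\rangle\le\frac{5R^2}{2\beta\bar\gamma}.$$
*All the terms of these sums are nonnegative.*

*Proof.* Let $\delta_k=-\max_i\langle\nabla f_i(x^k),v^k\rangle$. Taking $x=x^k$ in (5) gives $\|v^k\|^2\le\beta\delta_k$, which is (i). By (2) and (i), the test (4) holds whenever $\gamma\beta L\le2(1-\sigma)$. This proves (ii).

Expanding the square and using (5) and $\gamma_k\le1$, we get, for $x\in C$,
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+2\beta\gamma_k\delta_k-2\beta\gamma_k\sum_i\lambda_i^k\langle\nabla f_i(x^k),x^k-x\rangle .$$
By (4), $\sigma\sum_k\gamma_k\delta_k\le f_i(x^0)-f_i(z)$ for every $i$. By (1), the inner products are nonnegative for $x=z$, and for $x=x^l$ when $k<l$. Summing with $x=z$ gives $\|x^l-z\|\le R$ and the first inequality. Summing with $x=x^l$ and using $\|x^0-x^l\|\le2R$ gives the second. $\square$

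The next lemma is the key to the upper bound.

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $g$ be quasiconvex and $L$-smooth, with $g(z)<g(x)$ and $\nabla g(x)\ne0$. Put $p=\langle\nabla g(x),x-z\rangle$ and $h=p/\|\nabla g(x)\|$. Then, for all $\theta\in(0,1]$,*
$$g(x)-g(z)\le c_0\Big(\frac{p+Lh^2}{\theta}+\theta Lh\|x-z\|\Big).$$

*Proof.* Let $\nu=\nabla g(x)/\|\nabla g(x)\|$. By (1) and continuity,
$$g(y)\ge g(x)\quad\text{whenever }\langle\nu,y-x\rangle\ge0. \tag{6}$$
In particular $h>0$. For $j\ge0$, define
$$\phi_j(\xi)=g\big(z+2^{-j}(x-z)+\xi\nu\big)-g(x).$$
Then $\phi_j(h)\ge0$ by (6). Set
$$e_j=2^{-j/2},\qquad\xi_j=(1+1/e_j)h,\qquad G_0=\|\nabla g(x)\|,\qquad G_{j+1}=2(1+e_j)(G_j+L\xi_j).$$
We claim that
$$\phi_j(\xi)\le G_j\xi+\tfrac L2\xi^2\qquad\text{for }\xi\ge h. \tag{7}$$
For $j=0$ this follows from (2). Suppose that it holds for $j$. The point defining $\phi_{j+1}(\xi)$ is the midpoint of $z$ and the point defining $\phi_j(2\xi)$. Hence quasiconvexity gives
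$$\phi_{j+1}(\xi)\le2(G_j+L\xi)\xi\qquad\text{for }\xi\ge h,$$
which proves the claim on $[h,\xi_j]$. The function $\Phi(\xi)=\phi_{j+1}(\xi)-\frac L2(\xi-h)^2$ is concave and $\Phi(h)\ge0$, so $\Phi(\xi)/(\xi-h)$ is nonincreasing on $(h,\infty)$. For $\xi\ge\xi_j$ we obtain
$$\frac{\Phi(\xi)}{\xi-h}\le\frac{2(G_j+L\xi_j)\xi_j}{\xi_j-h}=G_{j+1}.$$
This completes the proof of (7).

The numbers $H_j=2^{-j}G_j$ satisfy $H_{j+1}\le(1+e_j)(H_j+2e_jLh)$. Therefore
$$H_{j+1}+2Lh\le(1+e_j)^2(H_j+2Lh).$$
Since $c=\prod_j(1+e_j)^2$ is finite, $G_j\le c\,2^j(G_0+2Lh)$.

Choose $j$ with $\theta/2<2^{-j}\le\theta$. We compare the increments of $g$ along two segments of length $h$ and direction $\nu$, starting at $z$ and at $z+2^{-j}(x-z)+h\nu$. By (6), $L$-smoothness and (7),
$$\begin{aligned}g(x)-g(z)&\le g(z+h\nu)-g(z)\\&\le\phi_j(2h)-\phi_j(h)+Lh(\theta\|x-z\|+h)\\&\le2hG_j+3Lh^2+\theta Lh\|x-z\|.\end{aligned}$$
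The bound on $G_j$ gives the result. $\square$

Let $N_\varepsilon$ denote the number of indices $k$ with $\|v^k\|\ge\varepsilon$.

**Theorem 1.** *Assume that the components of $f$ are quasiconvex and $L$-smooth, and let $z\in T$. There is a constant $c$, depending only on $\beta L$ and $\sigma$, such that*
$$N_\varepsilon\le c\,(R/\varepsilon)^{7/5}\qquad\text{for all }\varepsilon>0.$$

*Proof.* Write $N=N_\varepsilon$. Proposition 1(ii) gives $N\le R^2/(2\bar\gamma\varepsilon^2)$. So $N$ is finite, and we may assume that $\varepsilon\le R$ and that $s=\bar\gamma N\varepsilon/R\ge1$.

Consider the first $\lceil N/2\rceil$ indices counted by $N$. By Proposition 1(iii), for one such $k$ and some $i$,
$$p:=\langle\nabla f_i(x^k),x^k-z\rangle\le\frac{R^2}{\beta\bar\gamma N}=\frac{\varepsilon R}{\beta s}.$$
By Proposition 1(i), $h:=p/\|\nabla f_i(x^k)\|\le R/s$. At least $N/2$ of the counted indices are greater than or equal to $k$, so Proposition 1(ii) yields
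$$f_i(x^k)-f_i(z)\ge\frac{\sigma s\varepsilon R}{2\beta}.$$
Applying Lemma 1 with $\theta=s^{-1/2}$ and dividing by $\varepsilon R/\beta$, we get
$$\frac{\sigma s}{2}\le c_0s^{-1/2}+2c_0\frac{\beta LR}{\varepsilon}s^{-3/2}.$$
Hence $s\le\max\{(4c_0/\sigma)^{2/3},\,(8c_0\beta LR/(\sigma\varepsilon))^{2/5}\}$. Since $N=sR/(\bar\gamma\varepsilon)$, the result follows. $\square$

The following auxiliary estimate shows that an example attaining this bound needs many objectives.

**Proposition 2.** *Under the assumptions of Theorem 1, $N_\varepsilon\le c\,m(R/\varepsilon)^{4/3}$ for $0<\varepsilon\le R$, where $c$ depends only on $\beta L$ and $\sigma$.*

*Proof.* Put $\kappa=R/\varepsilon$. For each $i$ and each integer $j\ge0$, let $S$ be the set of counted indices $k$ with $2^j\varepsilon\le\beta\|\nabla f_i(x^k)\|<2^{j+1}\varepsilon$, and let $W=W_{ij}=\sum_{k\in S}\lambda_i^k$. Then $N_\varepsilon=\sum_{i,j}W_{ij}$.

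Suppose that $W\ge4$, and let $l=\max S$. Take the shortest initial segment of $S$ of weight at least $W/2$. Each of its elements is followed by at least $W/4$ elements of $S$. By Proposition 1, one of them, say $k$, satisfies
$$p:=\langle\nabla f_i(x^k),x^k-x^l\rangle\le\frac{5R^2}{\beta\bar\gamma W},\qquad f_i(x^k)-f_i(x^l)\ge\frac{\sigma\bar\gamma W\varepsilon^2}{4\beta}.$$
With $h=p/\|\nabla f_i(x^k)\|$, inequalities (6) and (2) give
$$f_i(x^k)-f_i(x^l)\le\|\nabla f_i(x^l)\|h+\tfrac L2h^2\le2p+\frac{L\beta^2p^2}{2\cdot4^j\varepsilon^2}.$$
Thus $W=O(\kappa+4^{-j/3}\kappa^{4/3})$, and this also holds if $W<4$. For fixed $i$, the numbers $\|\nabla f_i(x^k)\|$ lie in an interval of length $2LR$, so only $O(\log2\kappa)$ of the sets $S$ are nonempty. Summing over $j$ and $i$ finishes the proof. $\square$

## 5 A worst-case example

We construct a curve in $L^2(\mathbb R)$ and one pseudoconvex function $g$ that decreases along it. The objectives will be shifted copies of $g$, restricted to a finite-dimensional subspace.

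The absolute constants $\Lambda,t_0,r_0,\Gamma,M$ are fixed below, in this order. Then $\eta>0$ is taken sufficiently small, and
$$\mu=M\eta^2,\qquad 0<\tau\le\eta^5.$$
The constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute.

### 5.1 The curve

Let $\varphi$ be the fourfold convolution of the indicator function of $[0,\frac14]$, normalized by $\|\varphi\|=1$. This cubic B-spline is $C^2$, positive on $(0,1)$, zero elsewhere, and symmetric about $\frac12$.

Let $(S_rx)(s)=x(s-r)$ and $K(r)=\langle\varphi,S_r\varphi\rangle$. Then $K$ is a multiple of the centered B-spline of degree seven. Thus $K(0)=1$, $K''(0)<0$, $K'<0$ on $(0,1)$, and $K$ is a multiple of $(1-r)_+^7$ for $r\ge\frac34$. Consequently, for some $c_1>0$,
$$K''\le c_1|K'|^{5/6}\quad\text{on }[0,1]. \tag{8}$$

Define
$$y(r)=e^{-\mu r}S_r\varphi,\qquad u(r)=\frac{y(r+\tau)-y(r)}{\tau}.$$
We consider only $|r|\le1/\mu$. On this range $y,y',y''$ are bounded, $u$ is Lipschitz, $u=y'+O(\eta^5)$, and $\|u\|$ is bounded above and away from zero. All these bounds depend only on $\varphi$. Fix $c_2$ such that
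$$2\|u(r)\|^2\le c_2,\qquad\langle u(0),y(r)-\varphi\rangle<c_2 .$$

The function $g$ will depend on $x$ through a concave function $a$ and an affine function $b$. Let
$$P(x)=\int\min\{(-s)_+,3\}\,x(s)^2\,ds,\qquad Q_0(x)=\eta^2\|x-\varphi\|^2+\Gamma P(x).$$
Choose a constant $Z$ with $Q_0<Z^2$ on the ball of radius $4$, which contains the curve. Put $Q=Q_0$ where $Q_0\le Z^2$, and $Q=2Z\sqrt{Q_0}-Z^2$ elsewhere. Being a Huber function of an affine map, $Q$ is convex and has a bounded Lipschitz gradient.

Let $\psi(s)=(\frac{11}2-s)/\int\varphi$ on $[-1,\frac{11}2]$, and $\psi=0$ elsewhere. Set
$$a(x)=\langle u(0),x-\varphi\rangle-Q(x),\qquad b(x)=\eta+\langle\psi,x\rangle .$$

We record how these functions behave along the curve. Both $P$ and $\nabla P$ vanish at $y(r)$ for $r\ge0$, and for all $r$,
$$-\langle\nabla P(y(r)),y'(r)\rangle=2\mu P(y(r))+\int_{-3}^0y(r)(s)^2\,ds. \tag{9}$$
The function $\zeta(r)=\langle\psi,S_r\varphi\rangle$ is nonnegative, vanishes outside $(-2,\frac{11}2)$, equals $5-r$ on $[-1,4]$, and is convex on $[-1,\infty)$. Hence $\zeta'\le-\zeta/6$ on $[0,\infty)$. Put $q(r)=-\langle\psi,u(r)\rangle$. Since $b(y(r))=\eta+e^{-\mu r}\zeta(r)$, we have $\eta\le b(y(r))\le7$ and $q=O(1)$. Moreover,
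$$b(y(r))\le5+\eta\quad\text{and}\quad q(r)\ge\frac{b(y(r))-\eta}{7}\qquad\text{for }r\ge0. \tag{10}$$

### 5.2 The function

We shall define $g(x)$ as the solution $t$ of $A(b(x),t)=a(x)$, where $A=A_1+A_2+A_3$. The first term is a smoothed version of the example in the Introduction. The second lowers the slope of $g$ at $\varphi$ from order $\eta^2$ to order $\eta^5$. The third keeps $g$ decreasing along the part of the curve where $a$ decreases.

*First term.* Let $E(s)=2/(1+e^s)$, so that $|E''|\le|E'|\le|E'(0)|=\frac12$. Let $\chi(b)=(b+\eta)^2/(4\eta)$ for $|b|\le\eta$, and $\chi(b)=b_+$ otherwise. Put
$$A_1(b,t)=-\frac t\eta+E(t/\eta^2)\chi(b)-b,\qquad w_1=-\partial_tA_1=\frac1\eta+\frac{|E'(t/\eta^2)|\chi(b)}{\eta^2}.$$

*Second term.* Let $\ell(t)=\min\{1,(\eta^4+|t|/\eta^4)^{1/4}\}$, and put
$$w_2(b,t)=\frac1{\eta^2}\int_{\ell(t)}^1\frac{(b-2+s)_+}{s^4}\,ds,\qquad A_0(b)=\eta^2\int_1^2(s-b)_+\,ds,$$
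$$A_2(b,t)=A_0(b)-\int_0^tw_2(b,t')\,dt'.$$

*Third term.* Let $\rho(s)=s_+^6$ for $s\le3$, continued by its tangent line for $s>3$. Let $B$ increase from $0$ to $3$, with $B'(s)$ proportional to $\sin^5(\pi s/t_0)$ on $[0,t_0]$ and zero elsewhere. Take $\Lambda=\max\{64c_2,(c_1+1)^6\}$, and take $t_0$ so large that $B'\le\min\{\frac12,\frac1{12c_2}\}$. Put
$$A_3(b,t)=\Lambda\rho\big(b-6+B(-t/\eta^5)\big),\qquad w_3=-\partial_tA_3=\eta^{-5}B'(-t/\eta^5)\,\partial_bA_3 .$$

Finally, let $w=-\partial_tA=w_1+w_2+w_3$. Note that $w\ge1/\eta$.

**Lemma 2.** *The function $A$ is convex in $b$ and has a locally Lipschitz gradient. Almost everywhere on $\mathbb R^2$,*
$$|\partial_bA|\lesssim1,\qquad\partial_b^2A\lesssim w,\qquad|\partial_bw|\lesssim w^2,\qquad|\partial_tw|\lesssim w^3. \tag{11}$$

*Proof.* The local regularity follows from the formulas. We estimate the three terms separately.

The term $A_1$ is convex in $b$, and
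$$|\partial_bA_1|\le1,\qquad\partial_b^2A_1\le1/\eta\le w,\qquad|\partial_bw_1|\le\eta^{-2}\le w^2,\qquad|\partial_tw_1|\le\eta^{-2}w_1\le w^3.$$

For $A_2$, the derivative $\partial_b^2w_2$ equals $\eta^{-2}(2-b)^{-4}$ when $\ell(t)<2-b<1$, and is zero otherwise. The inequality $\ell(t)<2-b<1$ forces $|t|\le\eta^4(2-b)^4$. Since $A_0''=\eta^2$ on $(1,2)$, we get $0\le\partial_b^2A_2\le2\eta^2$ on this interval, and $\partial_b^2A_2=0$ outside it. So $A_2$ is convex in $b$ and $|\partial_bA_2|\le\eta^2$.

The derivatives of $w_2$ vanish unless $b>1$ and $|t|<\eta^4$. In that region let $\ell_*=\max\{\ell,2-b\}$ and $d=(b-2+\ell)_+=b-2+\ell_*$. Then
$$\eta^2w\gtrsim\ell_*^{-2}+d\,\ell_*^{-3}.$$
For $\ell_*\ge\frac12$ this follows from $w_1\ge b/(3\eta^2)$. For $\ell_*<\frac12$ it follows by restricting the integral in $w_2$ to $[\ell_*,2\ell_*]$. Since $|\ell'|\le\eta^{-4}\ell^{-3}$, and $\ell_*=\ell$ when $d>0$,
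$$|\partial_bw_2|\le\eta^{-2}\ell_*^{-3}\lesssim w^2,\qquad|\partial_tw_2|\le\eta^{-6}d\,\ell_*^{-7}\lesssim w^3.$$

The term $A_3$ is convex in $b$, with bounded $\partial_bA_3$ and $\partial_b^2A_3$. The derivatives of $w_3$ vanish unless $b>3$ and $-t_0\eta^5<t<0$. There $\ell\lesssim\eta^{1/4}$, so $w\ge w_2\gtrsim\eta^{-11/4}$. This gives $|\partial_bw_3|\lesssim\eta^{-5}\lesssim w^2$. Using $\rho''\lesssim(\rho')^{4/5}$ and $|B''|\lesssim(B')^{4/5}$, we also get
$$|\partial_tw_3|\lesssim\eta^{-10}\big(\rho''(B')^2+\rho'|B''|\big)\lesssim\eta^{-10}(\rho'B')^{4/5}\lesssim\eta^{-6}w^{4/5}\lesssim w^3.$$
The last step holds because $\frac{11}4\cdot\frac{11}5>6$. $\square$

Since $\partial_tA\le-1/\eta$, the equation $A(b(x),g(x))=a(x)$ defines a $C^1$ function $g$ on $L^2(\mathbb R)$, with
$$\nabla g=\frac{\partial_bA\,\psi-\nabla a}{w}. \tag{12}$$
For $b\ge2$ we have
$$w_2(b,t)=\eta^{-2}\Big(\frac{(b-2)(\ell^{-3}-1)}3+\frac{\ell^{-2}-1}2\Big). \tag{13}$$
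As $\ell(0)=\eta$, the number $w_0=w(5+\eta,0)$ satisfies $\frac12\eta^{-5}\le w_0\le2\eta^{-5}$.

**Lemma 3.** *The function $g$ is pseudoconvex and $L_0$-smooth for an absolute constant $L_0$. Moreover, $\nabla g(\varphi)=-u(0)/w_0$.*

*Proof.* Fix $x$ and let $t=g(x)$. The function $x'\mapsto A(b(x'),t)-a(x')$ is convex and vanishes at $x$, where its gradient is $w\nabla g(x)$. If $\langle\nabla g(x),x'-x\rangle\ge0$, this function is nonnegative at $x'$, which means that $g(x')\ge t$. So $g$ is pseudoconvex.

The numerator in (12) is bounded, so $\|\nabla g\|\lesssim1/w$. Also $\nabla a$ is Lipschitz. By the chain rule, the local Lipschitz constant of $\nabla g$ is bounded by a multiple of the local essential supremum of
$$\frac{1+\partial_b^2A}{w}+\frac{|\partial_bw|}{w^2}+\frac{|\partial_tw|}{w^3}.$$
By (11), this is bounded by an absolute constant.

Finally, $a(\varphi)=0$, $\nabla a(\varphi)=u(0)$, $b(\varphi)=5+\eta$, and $A(\cdot,0)=0$ on $[2,6]$. Hence $g(\varphi)=0$, and (12) gives the last assertion. $\square$

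**Lemma 4.** *For suitable $r_0,\Gamma,M$ and all sufficiently small $\eta$,*
$$\langle\nabla g(y(r)),u(r)\rangle\le-\|u(r)\|^2/w_0\qquad\text{for }|r|\le1/\mu .$$

*Proof.* We write $y,u,q,a,b$ for the values at $r$ or at $y(r)$, and put $t=g(y)$ and $D=\langle\nabla a(y),u\rangle$. By (12), we must prove
$$D+q\,\partial_bA\ge\|u\|^2w/w_0. \tag{14}$$
The right-hand side is at most $c_2\eta^5w$, and $w\lesssim\eta^{-5}$ for $b\le7$.

We first make three observations. Let $\hat w=w_1+w_2$. For $b\ge\eta$,
$$A=A_0+I+A_3,\qquad\text{where } I(b,t)=\int_t^0\hat w(b,t')\,dt'.$$
Here $0\le A_0\le2\eta^2$ and $A_0'\ge-\eta^2$. Both $I$ and $\partial_bI$ are nonnegative for $t\le0$. For $b\le7$ we have $\hat w\lesssim\eta^{-2}+\eta|t|^{-3/4}$, and therefore
$$\eta^5\hat w\lesssim\eta^{9/4}\ \text{ if }|t|\ge\eta^5,\qquad|I|\lesssim\eta^{9/4}\ \text{ if }|t|\le t_0\eta^5. \tag{15}$$

Next, suppose that $r\ge0$ and $A_3>0$. Then $b>3$, so $q\ge\frac13$ by (10), and the argument of $\rho$ is less than $3$. By the choice of $B$ and $\Lambda$,
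$$q\,\partial_bA_3-c_2\eta^5w_3\ge\tfrac14\partial_bA_3=\tfrac32\Lambda^{1/6}A_3^{5/6}\ge(c_1+1)A_3^{5/6}.$$
If $A_3=0$, then $\partial_bA_3=w_3=0$. Thus, whenever $r\ge0$ or $A_3=0$, it suffices to prove
$$D+q(A_0'+\partial_bI)+(c_1+1)A_3^{5/6}\ge\|u\|^2\hat w/w_0. \tag{16}$$

Lastly, for $|r|\ge1$ the supports of $y$ and $\varphi$ do not overlap. Using (9), we obtain
$$D\ge2\eta^2\mu e^{-2\mu r}-O(\eta^5)\ge M\eta^4/4\qquad(|r|\ge1). \tag{17}$$

*Case 1: $|r|\le r_0$.* We take $r_0\le\frac12$, so that $4\le b\le6$, $|q|\le2$ and $A_0=0$. We have
$$\langle u(0),y-\varphi\rangle=r\|u(0)\|^2+O(r^2+\eta^5|r|).$$
Also $Q\ge0$, and $Q(y)=O(\eta^2r^2)$ for $r\ge0$. For small $r_0$, it follows that $a$ has the sign of $r$ and $|a|\gtrsim|r|$. Since $A(b,0)=0$ and $w\lesssim\eta^{-5}$, the number $t$ has the opposite sign and $|t|\gtrsim\eta^5|r|$.

We claim that, for a constant $c_3$ depending only on $\varphi$,
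$$D+q\,\partial_bI\ge(1-c_3|r|)\|u\|^2. \tag{18}$$
Apart from the term $-\Gamma\langle\nabla P(y),u\rangle$, the quantity $D$ equals $\|u\|^2+O(|r|)$. For $r\ge0$ that term vanishes and $q\,\partial_bI\ge0$, so (18) holds.

For $r<0$ we have $A_3=0$ and $I=a$. Since $\hat w$ is positive and affine in $b\ge2$, we have $0\le\partial_b\hat w\le\hat w/2$ at $b\ge4$. Hence
$$|q\,\partial_bI|\le|a|\le O(|r|)+\Gamma P(y).$$
By (9) and $\|\nabla P(y)\|\lesssim|r|$,
$$-\Gamma\langle\nabla P(y),u\rangle\ge\Gamma P(y)-O(\eta^5|r|).$$
The terms $\Gamma P(y)$ cancel, and (18) follows with $c_3$ independent of $\Gamma$ once $\eta$ is small.

We now bound $\hat w$. We have $w_1(b,t)\le w_1(b,0)\le w_2(b,0)$ and, by (13), $w_2(b,t)\le(\eta/\ell)^2w_2(b,0)$. Since $|b-5-\eta|\le2|r|$, we also have $\hat w(b,0)\le(1+|r|)w_0$. The lower bound on $|t|$ now gives, for some $c>0$,
$$\frac{\hat w}{w_0}\le(1+|r|)\cdot\frac{1+(1+c|r|/\eta^3)^{-1/2}}2 .$$
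The last factor is convex in $|r|$, equals $1$ at $0$, and is at most $\frac34$ at $r_0$ for small $\eta$. So it is at most $1-|r|/(4r_0)$. We fix $r_0$ so that also $1/(4r_0)\ge c_3+1$. Then (18) implies (16).

*Case 2: $-3\le r\le-r_0$.* By (9),
$$-\Gamma\langle\nabla P(y),u\rangle\ge\Gamma\int_0^{r_0}\varphi^2-O(\eta^5).$$
All other terms in (14) are bounded independently of $\Gamma$ and $M$. We fix $\Gamma$ so large that (14) holds. Then we fix
$$M\ge\max\{96,\ 8c_2,\ 7/(1-K(r_0))\}.$$

*Case 3: $r\le-3$.* Here $b=\eta$, $q=0$ and $w\le2/\eta$. So (14) follows from (17) and $M\ge8c_2$.

For the remaining range $r\ge r_0$, put $\alpha=-e^{-\mu r}K'(r)\ge0$. Since $y'(0)=-\varphi'-\mu\varphi$,
$$a=\alpha+\mu\big(1-e^{-\mu r}K(r)\big)-\eta^2\|y-\varphi\|^2+O(\eta^5). \tag{19}$$
As $\|y-\varphi\|^2\le2$, the choice of $M$ gives
$$I+A_3=a-A_0\ge\alpha+2\eta^2.$$
If $t\ge-\eta^5$, we would have $A_3=0$ because $B'\le\frac12$, and $I\le O(\eta^{9/4})$ by (15). Hence $t<-\eta^5$, and the right-hand side of (16) is $O(\eta^{9/4})$.

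*Case 4: $r_0\le r\le1$.* Here $b\ge\frac72$. If $t\le-t_0\eta^5$, then $a\ge A_3\ge\Lambda/64\ge c_2$, contrary to the choice of $c_2$. So (15) gives $I\le\eta^2$, and $A_3\ge\alpha+\eta^2$. By (8),
$$D=-e^{-\mu r}K''(r)+O(\eta^2)\ge-c_1\alpha^{5/6}-O(\eta^2).$$
The left-hand side of (16) is therefore at least $\eta^{5/3}-O(\eta^2)$, which suffices.

*Case 5: $r\ge1$.* By (19), $\mu-3\eta^2\le a\le\mu$, and by (17), $D>0$. If $A_3\ge\eta^2$, the left-hand side of (16) is again at least $\eta^{5/3}-O(\eta^2)$.

Otherwise $\mu/2\le I\le\mu$. Since $\hat w\ge1/\eta$, we get $|t|\le M\eta^3$. Thus, for $t'\in[t,0]$, we have $|E'(t'/\eta^2)|\ge\frac13$ and $\hat w(b,t')\ge4/(3\eta)$. The function $w_1-1/\eta$ is linear in $b\ge\eta$, and $w_2$ is convex in $b$ and vanishes at $b=0$. Hence
$$b\,\partial_b\hat w\ge\hat w-1/\eta\ge\hat w/4 .$$
Integrating over $[t,0]$ and using $b\le6$ and $M\ge96$, we obtain
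$$A_0'+\partial_bI\ge\frac{\mu}{8b}-\eta^2\ge\frac{\mu}{16b}.$$
If $b\ge2\eta$, then $q\ge b/14$ by (10), and the left-hand side of (16) is at least $\mu/224$, which suffices. If $b<2\eta$, then $\hat w\le2/\eta$, and (16) follows from (17), $q\ge0$ and $M\ge8c_2$. $\square$

### 5.3 The lower bound

We can now prove the main result.

**Theorem 2.** *Let $\beta>0$, $\sigma\in(0,1)$ and $L>0$. There is $c>0$ with the following property. For every sufficiently large $N$, there are $n\le N+1$, a point $x^0\in\mathbb R^n$, and $N+1$ pseudoconvex $L$-smooth objectives on $C=\mathbb R^n$, such that $T\neq\emptyset$ and, for every $z\in T$,*
$$\|v^k\|\ge c\,R(z)\,N^{-5/7}>0,\qquad k=0,\dots,N-1.$$

*Proof.* Decreasing $L$ if necessary, we may assume that $\beta L\le2(1-\sigma)$. Let $\tau=\theta\eta^5$ with $\theta=\min\{1,\beta L/(2L_0)\}$, and define $\eta$ by
$$N\mu\tau=NM\theta\eta^7=1.$$
Put $r_k=k\tau$, $y^k=y(r_k)$ and $d^k=y^{k+1}-y^k=\tau u(r_k)$. Define
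$$f_i(x)=\frac{\tau w_0}{\beta}e^{-2\mu r_i}g\big(e^{\mu r_i}S_{-r_i}x\big)\quad(0\le i<N),\qquad f_N(x)=\frac L2\|x\|^2 .$$
These functions are pseudoconvex. They are $L$-smooth because $\tau w_0L_0/\beta\le L$.

The map $e^{\mu r_i}S_{-r_i}$ sends $y(r)$ to $y(r-r_i)$ and $u(r)$ to $u(r-r_i)$. Hence Lemmas 3 and 4 give, for $0\le i,k<N$,
$$\nabla f_k(y^k)=-d^k/\beta,\qquad\langle\nabla f_i(y^k),d^k\rangle\le-\|d^k\|^2/\beta. \tag{20}$$
For large $N$ the inequality also holds with $i=N$, since $\langle y^k,d^k\rangle=-\tau(\mu\|y^k\|^2+O(\eta^5))$, whereas $\|d^k\|^2=O(\tau\eta^5)$.

Restrict the objectives to the span of $y^0,\dots,y^N$, which we identify with $\mathbb R^n$. This preserves pseudoconvexity, $L$-smoothness and (20). Start the method at $x^0=y^0$.

Suppose that $x^k=y^k$ with $k<N$. By (20), the function minimized in (3) is at least $\frac12\|v\|^2-\langle d^k,v\rangle$, with equality at $v=d^k$. Thus $v^k=d^k$. Proposition 1(ii) gives $\gamma_k=1$, so $x^{k+1}=y^{k+1}$. By induction,
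$$\|v^k\|=\tau\|u(r_k)\|\gtrsim\theta\,(M\theta N)^{-5/7},\qquad 0\le k<N.$$

Since $f_N(x^k)$ is nonincreasing, the whole sequence stays in the unit ball. It therefore has a cluster point, which belongs to $T$. Every $z\in T$ satisfies $\|z\|\le1$, and so $R(z)^2\le4+\beta L/\sigma$. The result follows. $\square$

Combining Theorems 1 and 2, we obtain the exact worst-case rate.

**Corollary 1.** *Fix $\beta$, $\sigma$ and $L$. Consider all problems, in any dimension and with any number of objectives, that have quasiconvex $L$-smooth components, a closed convex feasible set and a point $z\in T$ with $R(z)>0$. Over this class,*
$$\sup\ \min_{0\le k<N}\frac{\|v^k\|}{R(z)}=\Theta(N^{-5/7})\qquad\text{as }N\to\infty .$$
*The same holds for the subclass of unconstrained problems with pseudoconvex components.*

Thus pseudoconvexity, which in [3] makes the limit weakly efficient, does not improve the rate.

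The instances of Theorem 2 depend on $N$, and we make no claim about the asymptotic rate on a single fixed problem. By Proposition 2, any family attaining the rate of Corollary 1 needs at least a constant multiple of $N^{1/21}$ objectives, while ours uses $N+1$. We do not know the smallest number that suffices.
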